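# Smart City Defense without Contracts: Voluntary Installments Can Secure Nearly Half of the Centralized Protection for Every Agency

Claude

*Autonomous unpublished manuscript*

**Abstract**—The agencies that defend a Smart City (SC) control separate budgets, and each cares only about its own targets. We determine how much protection voluntary budget transfers can guarantee in the Smart City Defense Game with any number $n$ of agencies, complete information, and many-target (General Lotto) payoffs. Transfers are unconditional and irrevocable. They are scheduled by a platform that cannot hold or move money, but can commit to a rule for closing the transfer stage. Let $C$ and $\tau$ be the total budgets of the city and of the attacker. For every instance and every small $\varepsilon>0$, we construct an installment protocol with a pure Subgame Perfect Nash Equilibrium (SPNE) in which every agency defends at least a fraction $(1-\varepsilon)\min\{1/2,\,C/(4\tau)\}$ of its value. This is at least $(1-\varepsilon)/2$ times the fraction defended under centralized command. No agency is worse off than without transfers, where the attacker's ties in this benchmark are broken by a fixed rule. No binding agreement could deliver the same protection with a budget below $(1-\varepsilon)C$. The expected number of rounds is $O(\varepsilon^{-1}\log(n/\varepsilon))$. If agencies can give away only their initial budgets, as in the original game, the level $\min\{1/2,\,C/(4\tau)\}$ is optimal over all protocols, for every $n\ge2$, $C$ and $\tau$. In contrast, the pure equilibria of the original one-step exchange can be limited to about $1/n$ of the centralized value.

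## I. Introduction

The defense of a Smart City is divided among emergency services, information and communication technology administrations, transport authorities and utilities. A Terrorist Organization (TO) that observes their budgets directs its effort to the poorly funded ones. A central command would respond by distributing the city's resources in proportion to the values at stake. A city management platform rarely has this authority. It can coordinate the agencies, but it cannot make them pay.

Sikeridis and Devetsikiotis [1] model this situation by the Smart City Defense Game (SCDG), which builds on the coalitional Blotto game of Kovenock and Roberson [2]. An agency may profit from a gift to an ally, because a stronger ally absorbs more of the attack. The work in [1] finds all equilibrium transfers of two agencies that move once, and shows that neither is harmed. It leaves open how well a city can be defended in this way. With many agencies, a gift diverts the attack from all potential donors while only one of them pays, so each prefers to leave the giving to the others.

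In this work we find the best protection that voluntary transfers can guarantee, over all ways of scheduling them. We keep the complete information and the many-target payoffs of [1], as well as its rule that transfers come out of the donor's initial budget. The platform decides only who may move and when the transfer stage closes. Our contributions are as follows.

a) For any number of agencies and all budgets and values, we give a protocol with an exact SPNE in which every agency defends, up to a factor $1-\varepsilon$, at least the fraction
$$p^\circ=\min\Big\{\frac12,\ \frac{C}{4\tau}\Big\}$$
of its value. This fraction is at least half of the centralized one. The outcome harms no agency, under a fixed rule for the TO's ties, and is Pareto efficient up to an $\varepsilon$ share of the budget (Theorem 1).

b) We prove that no protocol guarantees more than $p^\circ$, even in mixed equilibria. The factor $1/2$ is also optimal for the total defended value (Theorem 2).

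c) We show that the schedule matters. In the worst case, pure equilibria of the one-step exchange reach at most $1/n$ of the centralized value. For deterministic protocols with any fixed number of steps, they reach at most $1/3+O(n^{-1/2})$ of it (Theorem 3).

## II. Related Work

Kovenock and Roberson [2] identified the games in which a transfer between two allies benefits both, and [1] gives the equilibrium transfers for all parameters. Other variants consider different contest success functions [5], three defenders [6], lossy transfers [7], transfers of battlefields [8], uncertain budgets [9], and networks of contests [10]. These works mainly ask when a beneficial transfer exists, and [9] lists many allies as a direction for further study. The loss from decentralized defense is studied in [11] for a different security model. To our knowledge, no earlier work on coalitional Blotto games optimizes over the way transfers are scheduled, or gives an equilibrium guarantee independent of the number of allies.

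The idea of sustaining cooperation by small installments is due to Schelling [12]. It was developed for public projects by Marx and Matthews [13], for irreversible actions by Lockwood and Thomas [14], and for investment hold-up by Pitchford and Snyder [15]. Matthews [16] relates the achievable outcomes of such games to the core. We take from this literature the use of shrinking installments with no known last round.

Its theorems do not cover the SCDG. Here a donor can pay any amounts to any recipients, and may gain by paying more than requested. Payoffs are also discontinuous: withholding an arbitrarily small installment can shift the whole attack to another agency. We resolve these difficulties through the order of payments, a final settlement, and one inequality that bounds all deviations (Lemma 3).

## III. Smart City Defense Game Model and Problem Formulation

### A. Attack and Defense Scenario

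There are $n\ge2$ agencies. Agency $i$ has an initial budget $c_i>0$ and defends targets of total value $\phi_i>0$. The TO has a budget $\tau>0$. All parameters and past actions are common knowledge. We write
$$C=\sum_i c_i,\qquad \Phi=\sum_i\phi_i,\qquad s=\tau/C .$$

The game has three stages. First, the agencies make transfers, which leave them with budgets $d_i>0$. Second, the TO chooses a *split* $(\tau_1,\dots,\tau_n)$ of its budget. Third, each agency contests its targets with the TO. The expected fraction of its value that agency $i$ defends, which we call its *protection*, is
$$p_i=f(d_i/\tau_i),\qquad f(z)=\begin{cases}z/2,& z\le1,\\ 1-1/(2z),& z\ge 1,\end{cases}\tag{1}$$
with $p_i=1$ if $\tau_i=0$. Agency $i$ receives $\phi_ip_i$ and the TO receives $\sum_i\phi_i(1-p_i)$. These are the equilibrium payoffs of the General Lotto game [4]. They are also the many-target limit of the Colonel Blotto payoffs [3] used in [1]. We take (1) as the definition of the third stage.

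A central command can defend the total value $\Phi p^c$ and no more, where
$$p^c=f(C/\tau).$$
Indeed, $f$ is concave, so the TO holds the city to $\Phi p^c$ by splitting in proportion to the values. Against budgets proportional to the values, this split is optimal. Since $f(z)\le\min\{1,z/2\}$, we have $p^\circ\ge p^c/2$, with equality when $\tau\ge C$.

### B. Transfer Protocols

**Definition 1.** A *protocol* is a rule, possibly randomized, that after each history either closes the first stage or calls a set of agencies. In the latter case the called agencies simultaneously make any nonnegative transfers to other agencies, and this is one *step*. The total that agency $i$ gives during the stage must remain below $c_i$. The stage must close with probability one whatever the agencies do.

Transfers cannot be forced, capped by the platform, made conditional, or refunded. The game of [1] is the protocol that calls everybody once and then closes.

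**Definition 2.** An *equilibrium* of a protocol is a Nash equilibrium, possibly mixed, in which the TO splits optimally after every history. In particular, every SPNE is an equilibrium.

## IV. Subgame Perfect Nash Equilibrium with Installments

### A. The Response of the TO

Let $x_i=d_i/\phi_i$ be the *density* of agency $i$. A *state* is a positive vector $x$ with $\sum_i\phi_ix_i=C$. An *outcome* is a state together with an optimal split. For $w>0$ define
$$\big(y(w),h(w)\big)=\begin{cases}(w^2,\ w),& w\le1,\\ (1,\ 2-w),& 1\le w\le2,\\ (w-1,\ 0),& w\ge2,\end{cases}$$
and put
$$g(w)=h(w)-s\,y(w),\qquad H(x,L)=\sum_{j:\,x_j\le L}\phi_j\sqrt{x_jL}.$$
The next lemma extends the two-agency best response of [1], [2].

**Lemma 1.** *A split of $\tau$ is optimal against positive densities $x$ if and only if there are a threshold $L>0$ and levels $w_j>0$ such that*
$$x_j=L\,y(w_j),\qquad \tau_j=\phi_jL\,h(w_j)\qquad\text{for all } j.\tag{2}$$
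*In this case $p_j=\min\{w_j,2\}/2$. The threshold $L=L(x)$ is the least $L$ with $H(x,L)\ge\tau$. It is continuous in $x$, and $L\ge\max\{\tau/\Phi,\min_jx_j\}$. Outcomes correspond one-to-one to the positive vectors $w$ with*
$$\sum_j\phi_j\,g(w_j)=0.\tag{3}$$

*Proof:* see Appendix A.

The function $g$ is strictly increasing up to
$$\omega^\circ=\min\{1,1/(2s)\}=2p^\circ$$
and strictly decreasing afterwards. By (3), raising an agency whose protection is below $p^\circ$ leaves room to raise the others as well. Once all protections exceed $p^\circ$, the agencies' interests conflict. This also unifies cases (i)–(iii) of [1, Theorem 6]: whenever the transfer there is positive, substitution shows that the recipient's protection is exactly $p^\circ$.

We number the agencies so that the initial densities $x_i^0=c_i/\phi_i$ are nondecreasing. The TO has a choice only when several densities equal $L$. In the *priority split* it takes those agencies in increasing order of index, and spends $d_j$ on each until its budget runs out. Hence, for this split,
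$$i<j,\quad x_i\le x_j,\quad w_i>1\quad\Longrightarrow\quad w_j\ge2.\tag{4}$$
Unless stated otherwise, a state is evaluated with the priority split. We write $p_i^0$ for the protection at $x^0$, that is, without transfers.

### B. The Installment Protocol

Fix $0<\varepsilon<1/3$, and let $\eta=\varepsilon/2$ and $\omega^*=\omega^\circ/(1+\eta)$. The protocol follows a path on which the better funded agencies keep a common fraction $\alpha$ of their budgets and the others are raised to a common floor. For $\alpha\in[0,1]$ let
$$x_j(\alpha)=\max\{\alpha x_j^0,\ a(\alpha)\},$$
where $a(\alpha)$ is the largest $a$ with $\sum_j\phi_j\max\{\alpha x_j^0,a\}\le C$. The function $a$ is positive, piecewise linear, concave and nonincreasing, and $x(1)=x^0$. Agency $j$ is *on the floor* if $x_j(\alpha)=a(\alpha)$. Agency 1 always is, and an agency on the floor stays there as $\alpha$ decreases. Put
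$$\omega(\alpha)=\sqrt{a(\alpha)/L(x(\alpha))}.$$
Every protection at $x(\alpha)$ is at least $\omega(\alpha)/2$.

Suppose first that $\omega(1)<\omega^*$. Since $\omega$ is continuous and $\omega(0)=\min\{1,1/s\}>\omega^*$, there is a largest $\alpha^*\in(0,1)$ with $\omega(\alpha^*)=\omega^*$. By Lemma 4 in Appendix B, no protection falls as $\alpha$ decreases from $1$ to $\alpha^*$. Each agency therefore changes its *status* at most three times: when it joins the floor, when its protection exceeds $1/2$, and when its protection reaches $1$. Consequently $[\alpha^*,\alpha^*+\eta(1-\alpha^*)]$ contains an interval
$$I=(\alpha_\infty,\alpha_\infty+\ell),\qquad \ell=\frac{\eta(1-\alpha^*)}{4n},$$
on which no status changes. Define
$$\rho=\frac1{1+\eta/2},\qquad \alpha_t=\alpha_\infty+\rho^t(1-\alpha_\infty),\qquad t_0=\Big\lceil\frac{\ln(8n/\eta)}{\ln(1/\rho)}\Big\rceil .$$
The protocol has four rules.

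1. *Rounds.* In round $t=1,2,\dots$ the agencies are called one at a time, in the order $1,\dots,n$. An agency whose budget is smaller in $x(\alpha_t)$ than in $x(\alpha_{t-1})$ is asked to pay the difference. The payment is divided among the agencies whose budgets grow, in proportion to their increases. The other agencies are asked to pay nothing.
2. *Random end.* After each round $t\ge t_0$, another round follows with probability $\rho$. We denote the last round by $T$.
3. *Settlement.* After round $T$ the platform requests, one payer at a time, the net payments that lead from $x(\alpha_T)$ to the outcome of Lemma 5 in Appendix B. The dominant agency of that lemma, if there is one, is called first. The stage then closes.
4. *Default.* If an agency does anything other than what is requested, the stage closes at once.

If $\omega(1)\ge\omega^*$, there are no rounds, and the protocol consists of a settlement from $x^0$ described in Appendix B.

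### C. Equilibrium Guarantees

**Theorem 1.** *For every $n\ge2$, all positive $\phi_i,c_i,\tau$, and every $0<\varepsilon<1/3$, the installment protocol has a pure SPNE in which every request is followed. With probability one, the final protections $P_i$ satisfy the following.*

*(i) $P_i\ge(1-\varepsilon)p^\circ\ge\frac{1-\varepsilon}{2}\,p^c$ for every agency $i$.*

*(ii) $P_i\ge p_i^0$ for every agency $i$.*

*(iii) If some distribution of a total budget $C'$, followed by an optimal split, gives every agency $i$ a protection of at least $P_i$, then $C'\ge(1-\varepsilon)C$.*

*The expected number of rounds is at most $t_0+4/\varepsilon=O(\varepsilon^{-1}\log(n/\varepsilon))$, independently of the budgets and values.*

*Proof:* see Appendix B.

The parameter $\varepsilon$ affects the guarantee only, and the equilibrium is exact. Because poorer donors pay first, an agency that withholds its installment cannot overtake a richer donor and pass the attack on to it. Part (iii) says that the outcome is almost Pareto efficient even among those that binding contracts could produce.

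**Theorem 2.** *For every $n\ge2$ and all $C,\tau,\varepsilon>0$, there are values, and budgets summing to $C$, such that in every equilibrium of every protocol*
$$\mathbb E[p_j]\le p^\circ+\varepsilon\qquad\text{for all } j<n.$$
*If $\tau>C$, the instance can be chosen so that, in addition,*
$$\mathbb E\Big[\sum_j\phi_jp_j\Big]\le\Big(\frac12+\frac{C}{4(\tau-C)}+\varepsilon\Big)\Phi p^c.$$

*Proof:* see Appendix C.

Theorems 1 and 2 show that $p^\circ$ is exactly the supremum of the protections that can be guaranteed to every agency. Letting $\tau/C$ grow, they also show that the corresponding supremum for the share of the centralized value is exactly $1/2$. Neither quantity depends on $n$. The next theorem shows that this fails for pure equilibria of deterministic protocols of bounded length.

**Theorem 3.** *For every $n\ge2$, $N\ge1$ and $\varepsilon>0$, there is an instance in which every pure equilibrium of every deterministic protocol with at most $N$ steps satisfies*
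$$\frac{\sum_j\phi_jp_j}{\Phi p^c}\le\varepsilon+\begin{cases}\dfrac1n,& N=1,\\[2mm] \dfrac13+\dfrac{2}{3\sqrt{n-1}},& N\ge2.\end{cases}$$

*Proof:* see Appendix D.

## V. Numerical Evaluation and Discussion

The table evaluates the bounds on the worst-case share of the centralized value. The installment protocol uses $\varepsilon=0.1$. The first two shares refer to the pure equilibria and deterministic protocols of Theorem 3.

| $n$ | One step | Fixed number of steps | Installments | Expected rounds |
|---|---|---|---|---|
| 10 | $\le0.1$ | $\le0.56$ | $\ge0.45$ | $\le339$ |
| 100 | $\le0.01$ | $\le0.41$ | $\ge0.45$ | $\le433$ |
| 1000 | $\le0.001$ | $\le0.36$ | $\ge0.45$ | $\le526$ |

Theorem 1 provides one good equilibrium and makes no claim about the others. It also needs the platform's commitment to close after a default. If a default merely makes the other agencies stop paying, the same play remains a Nash equilibrium, because the deviator can reach only states that it could have reached in one move. We do not claim subgame perfection for that variant.

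The proof of Theorem 1 remains valid if agencies may pass on funds that they have received, provided they keep a positive budget. Our proofs of Theorems 2 and 3 use the restriction to initial budgets.

## VI. Conclusion

We determined the protection that voluntary transfers can guarantee in the many-target SCDG when a platform controls only their timing. It equals $\min\{1/2,C/(4\tau)\}$ for any number of agencies. A proportional levy, paid in shrinking installments with a random end, approaches this level with an almost efficient outcome. It remains open whether the same guarantee is subgame perfect without a commitment to close, and what replaces it when the targets are few or the values are private.

## Appendix A: Proof of Lemma 1

The TO's payoff against agency $j$ is concave in $\tau_j$. Its derivative is $1/(2x_j)$ for $\tau_j\le d_j$ and $\phi_jd_j/(2\tau_j^2)$ for $\tau_j\ge d_j$. A split is therefore optimal if and only if it exhausts $\tau$ and satisfies the first order conditions for some multiplier $1/(2L)$:
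$$\tau_j=\phi_j\sqrt{x_jL}\ \text{ if }x_j<L,\qquad \tau_j\in[0,d_j]\ \text{ if }x_j=L,\qquad \tau_j=0\ \text{ if }x_j>L.$$
These are the cases $w_j<1$, $1\le w_j\le2$ and $w_j>2$ of (2), and (1) gives $p_j$.

Let $H^-$ be defined like $H$, with the sum taken over $x_j<L$. A split as above exists if and only if $H^-(x,L)\le\tau\le H(x,L)$. For $L'<L$ we then have $H(x,L')\le\sqrt{L'/L}\,H^-(x,L)<\tau$. Hence $L$ is unique and is the least solution of $H(x,L)\ge\tau$. The lower bounds on $L$ follow from $h\le1$ and $\tau>0$.

The threshold is locally bounded in $x$. The two inequalities that characterize it pass to limits, because $H^-$ is lower and $H$ is upper semicontinuous. Thus $L(x)$ is continuous.

Summing (2) gives (3). Conversely, if (3) holds, then (2) with $L=C/\sum_j\phi_jy(w_j)$ defines an outcome. ∎

## Appendix B: Proof of Theorem 1

Until Step 5 we assume $\omega(1)<\omega^*$. For a given $\alpha\in[\alpha^*,1]$, the symbols $x,d_j,a,L,\omega,w_j,\tau_j,p_j$ refer to $x(\alpha)$. Primes refer to a second state, and $y_j=y(w_j)$. Since $\omega\le\omega^*$,
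$$a<L,\qquad K:=C-2\omega\tau\ge2\eta\omega\tau.\tag{5}$$
Define $e_j=d_j-\omega\tau_j$. Then $e_j\ge0$, with equality on the floor, and $\sum_je_j=K+\omega\tau$. Define also
$$\psi(w)=y(w)-2\omega h(w).$$
This function has its minimum at $\omega$ and is strictly increasing on $[\omega,\infty)$.

### Step 1: A bound on all deviations

**Lemma 2.** *Let $u,u'$ be states and let $a>0$. Suppose that each $u_j$ lies weakly between $u_j'$ and $a$. Then $H(u,\Lambda)\ge H(u',\Lambda)$ for all $\Lambda\ge a$. In particular, $L(u)\le\max\{L(u'),a\}$.*

*Proof.* The function $\xi\mapsto\sqrt{\xi\Lambda}\,\mathbf 1\{\xi\le\Lambda\}-\frac{\xi}{2}\sqrt{\Lambda/a}$ increases on $(0,a]$ and decreases on $[a,\infty)$. It is thus at least as large at $u_j$ as at $u_j'$. Multiply by $\phi_j$ and sum. The linear terms cancel, which proves the first claim. The second follows from Lemma 1. ∎

**Lemma 3.** *Let $\alpha^*\le\alpha\le\beta\le\gamma\le1$. Let $i$ be an agency and $x'$ a state with*
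$$x_i'\le\max\{\gamma x_i^0,a\},\qquad x_j'\ge\beta x_j^0\ \ (j<i),\qquad x_j'\ge\gamma x_j^0\ \ (j>i).\tag{6}$$
*If $p_i'>p_i$, then one of the following holds.*

*(A) $L'<L$, $\ x_i'<x_i$, and $e_i>\omega\tau$.*

*(B) $L'\ge L$ and*
$$0<\phi_iL\,[\psi(w_i')-\psi(w_i)]\le\frac{\omega\tau}{\gamma}\big[\gamma-\beta-2\eta(\beta-\alpha)\big].$$

*Proof.* The hypothesis gives $w_i'>w_i\ge\omega$ and $w_i<2$. Let $\mu=L/L'$. Since $x_i'\le(\gamma/\alpha)x_i$, we have $y_i\le y_i'\le(\mu\gamma/\alpha)y_i$, and so $\mu\ge\alpha/\gamma$. Put $\kappa_j=\beta/\alpha$ for $j<i$ and $\kappa_j=\gamma/\alpha$ for $j>i$. We claim that
$$\phi_jL\,[\psi(w_j')-\psi(w_j)]\ge e_j(\mu\kappa_j-1)\qquad(j\ne i).\tag{7}$$

If $j$ is on the floor, then $e_j=0$ and $w_j=\omega$ minimizes $\psi$, so (7) holds. Otherwise $x_j=\alpha x_j^0$, so $y_j'\ge\mu\kappa_jy_j$, and there are two cases.

If $w_j\le1$, we use $h\le\sqrt y$ and the convexity of $y-2\omega\sqrt y$ to obtain
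$$\psi(w_j')-\psi(w_j)\ge\Big(1-\frac{\omega}{w_j}\Big)(y_j'-y_j)\ge(y_j-\omega w_j)(\mu\kappa_j-1).$$
This is (7).

If $w_j>1$, then $j>i$ by (4), because $w_i<2$. Hence $\mu\kappa_j\ge1$ and $y_j'\ge1$. We check that $h(w_j')=0$. This is clear if $y_j'>1$. If $y_j'=1$, then $\mu\gamma/\alpha=1$, so $y_i'=y_i$. Together with $w_i'>w_i$, this forces $y_i'=1$ and $w_i'>1$, and (4) at $x'$ gives $w_j'\ge2$. Therefore
$$\psi(w_j')-\psi(w_j)\ge y_j'-y_j\ge y_j(\mu\kappa_j-1).$$
Since $\phi_jLy_j=d_j\ge e_j$, this proves (7).

By (2), $\sum_j\phi_jL\psi(w_j)=K$ and $\sum_j\phi_jL\psi(w_j')=\mu K$. Subtracting and using (7), we get
$$0<\phi_iL\,[\psi(w_i')-\psi(w_i)]\le D(\mu):=K(\mu-1)-\sum_{j\ne i}e_j(\mu\kappa_j-1).$$

Suppose that $\mu>1$. As $\kappa_j\ge1$, we have $D(\mu)\le(\mu-1)(e_i-\omega\tau)$, so $e_i>\omega\tau$. If $x_i'\ge x_i$ held, every $x_j$ would lie between $x_j'$ and $a$. Lemma 2 would then give $L\le\max\{L',a\}<L$. Hence $x_i'<x_i$, and (A) holds.

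Suppose that $\mu\le1$. The function $D$ is affine and $D(1)\le0<D(\mu)$, so $D(\mu)\le D(\alpha/\gamma)$. Moreover,
$$\gamma D(\alpha/\gamma)=-K(\gamma-\alpha)+(\gamma-\beta)\sum_{j<i}e_j\le\omega\tau(\gamma-\beta)-K(\beta-\alpha).$$
With (5), this gives (B). ∎

### Step 2: The path

**Lemma 4.** *On $[\alpha^*,1]$ every $p_j(\alpha)$ is nonincreasing in $\alpha$, and $\omega(\alpha)\ge\omega^*\frac{1-\alpha}{1-\alpha^*}$.*

*Proof.* For $\beta>\alpha$, apply Lemma 3 to $x'=x(\beta)$ with $\gamma=\beta$. Alternative (B) fails because its right side is negative. Alternative (A) fails because an agency off the floor has $x_i(\beta)\ge x_i(\alpha)$. This proves the first claim.

Let stars denote values at $\alpha^*$. We show that $h(w_j^*)\le(\omega^*/\omega)h(w_j)$ for every $j$. If $p_j\ge1/2$, this follows from $h(w_j)=2(1-p_j)$ and the first claim. Otherwise,
$$h(w_j^*)\le\sqrt{y_j^*}=\omega^*\sqrt{x_j^*/a^*}\le\omega^*\sqrt{x_j/a}=(\omega^*/\omega)h(w_j).$$
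Summing with weights $\phi_j$ gives $L\omega\le L^*\omega^*$, that is, $\omega\ge\omega^*a/a^*$. Since $a(\cdot)$ is concave and $a(1)>0$, we have $a/a^*\ge(1-\alpha)/(1-\alpha^*)$. ∎

It follows that $\omega\ge(1-\eta)\omega^*\ge(1-\varepsilon)\omega^\circ$ on $I$. The choice of $t_0$ gives
$$0<\alpha_T-\alpha_\infty\le\ell/2,\tag{8}$$
so $\alpha_T\in I$.

### Step 3: The settlement

Fix $\alpha\in I$. Call an agency $k$ *dominant* if $p_k<1$ and $e_k>\omega\tau$.

**Lemma 5.** *At most one agency is dominant. There is an outcome, with levels $\hat w_j\le2$ and protections $P_j(\alpha)\ge p_j(\alpha)$, that has the following properties.*

*(a) Every agency whose budget is smaller than in $x(\alpha)$ is off the floor, and is either dominant or has $P_j(\alpha)=1$.*

*(b) In alternative (A) of Lemma 3, $p_i'\le P_i(\alpha)$.*

*Proof.* We have $\omega>2\omega^\circ/3$. If $\omega^\circ=1/(2s)$, then $\sum_je_j=C-\omega\tau<2\omega\tau$, so at most one agency is dominant. If $\omega^\circ=1$, an agency with $w_j\le1$ has $e_j=(w_j-\omega)\tau_j<\omega\tau$. By (4), at most one agency has $1<w_j<2$, and the conclusion is the same.

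*First adjustment.* If no agency is dominant, put $\tilde w=w$. Alternative (A) cannot occur in this case. If $k$ is dominant, let $R$ be the set of outcomes in which every agency $j$ has level at least $w_j$, and every $j\ne k$ has density at least $x_j$. As a set of level vectors, $R$ is nonempty and closed. It is bounded by (3), since $g$ is bounded above and tends to $-\infty$. Choose $\tilde w\in R$ to maximize the level of $k$.

We show that $\tilde w_k\ge w_k'$ in alternative (A), where necessarily $i=k$. By (6), $x_j'\ge x_j$ for every $j\ne k$ off the floor.

First, $L'>a$. Otherwise only $k$ and the floor agencies of $x$ could be attacked at $x'$, and each of the latter would face $\tau_j'\le\phi_jL'\le\phi_ja\le\tau_j$. Then $\tau_k'\ge\tau_k$ and $d_k'<d_k$, which contradicts $p_k'>p_k$.

The agencies other than $k$ hold more in total at $x'$ than at $x$. We can therefore raise every floor agency with $x_j'<a$ to $a$, taking the funds from agencies $j\ne k$ with $x_j'>x_j$ without bringing them below $x_j$. Call the resulting state $x''$. Lemma 2 gives $H(x'',L')\ge H(x',L')$ and $L''\le L'<L$.

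Some optimal split at $x''$ gives $k$ a level of at least $w_k'$. Since $x_k''=x_k'$, this is immediate unless $L''=L'=x_k'$. In that case the least amount that an optimal split spends on $k$ is
$$\max\{0,\ \tau-H(x'',L')+d_k'\}\le\max\{0,\ \tau-H(x',L')+d_k'\}\le\tau_k'.$$
Every $j\ne k$ has $x_j''\ge x_j$, and $L''<L$, so its level exceeds $w_j$. This outcome belongs to $R$, which proves $\tilde w_k\ge w_k'$.

*Second adjustment.* Start from $v_j=\min\{\tilde w_j,2\}$. Then $\Gamma:=\sum_j\phi_jg(v_j)\ge0$. While $\Gamma>0$, increase $v$ continuously as follows. If some coordinate lies in $[1,2)$, raise that coordinate to $2$. Otherwise, multiply all coordinates below $1$ by a common factor until one of them reaches $1$.

Finitely many such moves would lead to $(2,\dots,2)$, where $\Gamma=-s\Phi<0$. The process therefore stops at a vector $\hat w$ with $\Gamma=0$, which is an outcome by Lemma 1. No protection has decreased, so $P_j(\alpha)\ge p_j(\alpha)$ and (b) holds.

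To prove (a), follow the quantity $\Lambda=\tau/\sum_j\phi_jh(v_j)$. It starts at the threshold of $\tilde w$ and ends at the threshold of $\hat w$. A move of the first kind raises $\Lambda$ and changes no $y(v_j)$. A move of the second kind with factor $\sigma\ge1$ divides $\Lambda$ by $\sigma$, and multiplies $y(v_j)$ by $\sigma^2$ for every $v_j<2$. Thus $\Lambda y(v_j)$ does not decrease while $v_j<2$. A non-dominant agency with $\hat w_j<2$ therefore ends with density at least $x_j$. An agency with $\hat w_j=2$ ends with the largest density, which is at least $C/\Phi\ge a$. Since a dominant agency is off the floor, (a) follows. ∎

Every requested payment, in a round or in the settlement, comes from an agency that has received nothing and that keeps a positive budget. All requests are therefore feasible under Definition 1.

Lemmas 3 and 5 together give, for $\alpha\in I$ and $\alpha\le\beta\le\gamma\le1$,
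$$\text{(6) and }\ \gamma-\beta\le2\eta(\beta-\alpha)\quad\Longrightarrow\quad p_i'\le P_i(\alpha).\tag{9}$$

### Step 4: Incentives

Let every agency follow every request. Let the TO use the split of $\hat w$ after a completed settlement, and the priority split after a default. The TO then acts optimally after every history. A default ends the stage, so an agency can deviate at most once. It suffices to show that, whenever an agency is called, no default gives it more than its conditional expected protection from compliance.

In the settlement the dominant agency moves first, and (9) with $\alpha=\beta=\gamma=\alpha_T$ covers all its deviations. Every other payer obtains protection $1$ by complying.

Now let agency $i$ default in round $t$, producing the state $x'$. Put
$$b=\alpha_t-\alpha_\infty,\qquad \Delta=\alpha_{t-1}-\alpha_t=\eta b/2.$$
When $i$ is called, each density lies between its values at $\alpha_{t-1}$ and $\alpha_t$, and the agencies $j>i$ have not yet paid. Hence $x'$ satisfies (6) with $\beta=\alpha_t$ and $\gamma=\alpha_{t-1}$, for every $\alpha\in[\alpha^*,\alpha_t]$.

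*Case 1: $\alpha_{t-1}\notin I$.* Then $b\ge\rho\ell\ge2\ell/3$. By (8), $\alpha_t-\alpha_T\ge b/4=\Delta/(2\eta)$. So (9) gives $p_i'\le P_i(\alpha_T)$ for every possible $T$.

*Case 2: $x_i'\le x_i(\alpha_t)$.* Then (6) also holds with $\beta=\gamma=\alpha_t$. Again (9) gives $p_i'\le P_i(\alpha_T)$ for every possible $T$.

*Case 3: $\alpha_{t-1}\in I$ and $x_i'>x_i(\alpha_t)$.* Agency $i$ is then a payer in round $t$, so it is off the floor throughout $I$. Alternative (A) is impossible at every $\alpha\in I$ with $\alpha\le\alpha_t$, because $x_i'>x_i(\alpha)$.

Call an agency *marginal* if its level lies in $(1,2)$ on $I$. By (4) there is at most one. If $M$ is marginal, then $L=\alpha x_M^0$ on $I$, so $y_i$ is constant. Thus $p_i$ is constant on $I$ if $p_i=1$ there, or if another agency is marginal. In these situations apply Lemma 3 at $\alpha=\alpha_t-b/4$. Both alternatives fail, so $p_i'\le p_i(\alpha)=p_i(\alpha_T)\le P_i(\alpha_T)$.

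Two subcases remain, and in each we define a function $q$ on $I$:

- (3a) No agency is marginal and $w_i\le1$. Put $q=w_i$.
- (3b) Agency $i$ is marginal. Put $q=\tau/d_i$.

In both, $q$ is nonincreasing in $\alpha$.

We first bound the gain from compliance. For a function $X$ on $I$, write $\dot X=-\alpha\,dX/d\alpha$. Let $F$ be the floor, and let $J\supseteq F$ be the set of agencies with $w_j\le1$. Both sets are constant on $I$, and a set used as a subscript denotes a sum over that set. Put $S=\sum_{j\in J}\phi_j\sqrt{x_j}$, so that $\tau_J=\sqrt L\,S$. Off the floor $\dot d_j=-d_j$, and hence $\dot d_F=C-d_F$. Using $d_F=\omega\tau_F$, we find
$$\sqrt L\,\dot S=\frac{C-d_F}{2\omega}-\frac{\tau_J-\tau_F}{2}=\frac{C}{2\omega}-\frac{\tau_J}{2}.$$
Therefore $Q=\sqrt{\alpha x_i^0}\,S$ satisfies $\dot Q/Q=C/(2\omega\tau_J)-1$.

In (3a), $\tau_J=\tau$ and $w_i=Q/\tau$. In (3b), $\tau_J=Q$ and $w_i=2-(\tau-Q)/d_i$. In both, differentiation and (5) give
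$$\dot w_i=q\Big(\frac{C}{2\omega\tau}-1\Big)\ge\eta q .$$
Consequently $w_i(\alpha_T)-w_i(\alpha_t)\ge\eta\,q(\alpha_t)(\alpha_t-\alpha_T)/\alpha_t$. Conditionally on reaching round $t$,
$$\mathbb E[\alpha_T-\alpha_\infty]\le b\sum_{r\ge0}(1-\rho)\rho^{2r}=\frac b{1+\rho}<\frac{3b}4 .$$
So $\mathbb E[\alpha_t-\alpha_T]>\Delta/(2\eta)$, and
$$\mathbb E[w_i(\alpha_T)]>\bar w:=w_i(\alpha_t)+\frac{q(\alpha_t)\Delta}{2\alpha_t}.\tag{10}$$

We next show that $2p_i'\le\bar w$. We may assume $p_i'>p_i(\alpha_t)$. Then alternative (B) holds with $\alpha=\beta=\alpha_t$ and $\gamma=\alpha_{t-1}$.

In (3a), $L'\ge L$ gives $y_i'\le(1+\Delta/\alpha_t)w_i^2\le\bar w^2$. By (10), $\bar w<1$, and so $w_i'\le\bar w$.

In (3b), $\phi_iL=d_i$ and $\psi(w_i')-\psi(w_i)\ge2\omega(2p_i'-w_i)$. Alternative (B) gives $2p_i'-w_i\le\tau\Delta/(2d_i\alpha_{t-1})$, and so $2p_i'\le\bar w$.

In both subcases $p_i'\le\bar w/2<\mathbb E[p_i(\alpha_T)]\le\mathbb E[P_i(\alpha_T)]$. The strategies therefore form an SPNE.

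### Step 5: The guarantees

If $\omega(1)\ge\omega^*$, the settlement is obtained by applying only the second adjustment of Lemma 5 to the initial outcome. That adjustment works from any outcome. Every payer ends with protection $1$, so compliance is again an SPNE.

In either case the settlement starts from a state with $\omega\ge(1-\varepsilon)\omega^\circ$ and lowers no protection. This proves (i). Together with Lemma 4, it also proves (ii).

For (iii), note that the final levels satisfy $(1-\varepsilon)\omega^\circ\le\hat w_j\le2$. Let $w'$ and $L'$ be the levels and the threshold for the distribution of $C'$, so that $w_j'\ge\hat w_j$. We claim that
$$(1-\varepsilon)h(w_j')-s\,y(w_j')\le g(\hat w_j).$$
If $\hat w_j\ge\omega^\circ$, the left side is at most $g(w_j')\le g(\hat w_j)$. Otherwise it is at most
$$(1-\varepsilon)g(w_j')\le(1-\varepsilon)g(\omega^\circ)\le g\big((1-\varepsilon)\omega^\circ\big)\le g(\hat w_j),$$
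where the middle inequality uses $g(w)=w-sw^2$ on $(0,1]$. Multiply the claim by $\phi_jL'$ and sum. By (2) and (3) we obtain $(1-\varepsilon)\tau-sC'\le0$, which is (iii).

Finally, when there are rounds, $\mathbb E[T]=t_0+\rho/(1-\rho)=t_0+4/\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

Since $g(\omega^\circ)>0>g(2)$, we can choose $z\in(\omega^\circ,2)$ with $g(z)<0$. If $s>1$ we take $z=1$. Let
$$\phi_j=1,\quad c_j=\zeta\quad(j<n),\qquad \phi_n=-\frac{(n-1)g(\omega^\circ)}{g(z)},\qquad c_n=C-(n-1)\zeta .$$
Below, $o(1)$ refers to $\zeta\to0$ and is uniform over protocols and equilibria. By (3), every outcome satisfies
$$\sum_{j<n}\big[g(\omega^\circ)-g(w_j)\big]=\phi_n\big[g(w_n)-g(z)\big].\tag{11}$$
The terms on the left are nonnegative, so $w_n\le z$ in every outcome.

Agency $n$ can almost secure the level $z$ once it is called. For $\omega'$ slightly below $\omega^\circ$, there is an outcome $(\omega',\dots,\omega',z')$ with $z'$ close to $z$. Its state $x^\dagger$ does not depend on $\zeta$. Near $x^\dagger$, all agencies $j<n$ are strictly below the threshold. By Lemma 1, the optimal split is then unique and continuous in the state.

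Suppose that agency $n$ gives $x_j^\dagger$ to each $j<n$ when it is first called, and never pays again. The other agencies can move at most $(n-1)\zeta$ in total, so the final state is within $O(\zeta)$ of $x^\dagger$. As $z'$ can be arbitrarily close to $z$, agency $n$ can secure the level $z-o(1)$.

Let $A$ be the event that agency $n$ is ever called. The strategy above does not affect play before the first call. Hence every equilibrium with $\Pr(A)>0$ has $\mathbb E[z-w_n\mid A]=o(1)$. Since $g$ is Lipschitz, (11) gives
$$\mathbb E[g(\omega^\circ)-g(w_j)\mid A]=o(1)\qquad(j<n).$$
As $g$ is strictly decreasing beyond its maximizer $\omega^\circ$, Markov's inequality yields $\mathbb E[p_j\mid A]\le p^\circ+o(1)$. Outside $A$, each agency $j<n$ holds $O(\zeta)$ while $L\ge\tau/\Phi$, so $p_j=o(1)$. This proves the first claim.

If $s>1$, then $p^\circ=\frac1{4s}$, $\phi_n=\frac{n-1}{4s(s-1)}$ and $p_n\le\frac12$. The expected defended value is at most $\frac{n-1}{4s}+\frac{\phi_n}{2}+o(1)$, while $\Phi p^c\ge\frac{n-1}{2s}$. Their ratio is at most $\frac12+\frac1{4(s-1)}+o(1)$. ∎

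## Appendix D: Proof of Theorem 3

Let $m=n-1$ and $0<\zeta<1$. Take $\phi_1=1$ and $c_1=\zeta$, and for $j\ge2$ take $\phi_j=\zeta$ and $c_j=1/m$. Take $\tau>\Phi C/\zeta$. Then $L\ge\tau/\Phi$ exceeds every possible density. With
$$S=\sum_j\sqrt{\phi_jd_j}=\sqrt{d_1}+O(\sqrt\zeta),$$
Lemma 1 gives $\phi_jp_j=\sqrt{\phi_jd_j}\,S/(2\tau)$. Thus agency $j$ maximizes $d_jS^2$, and the city's share of the centralized value is $S^2/(\Phi C)=d_1+o(1)$ as $\zeta\to0$.

Suppose that the bound fails for a sequence $\zeta\to0$, each time for some protocol and pure equilibrium. Pad the equilibrium paths to $N$ steps, and pass to a subsequence along which all transfers converge. In the limit, let $d_j^t$ be the budgets after step $t$. Put $d_j=d_j^N$, $G^t=d_1^t$ and $G=G^N$. The budgets sum to $1$, and $G^t$ is nondecreasing with $G^0=0$. It suffices to prove the stated bounds, without $\varepsilon$, for $G$. We may assume $G>0$.

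An agency $j\ge2$ may cancel any part of its transfers in step $t$ and never pay again. Its own budget cannot fall afterwards, and agency 1 can give away less than $\zeta$. Let $d_j'$ and $G'$ be the limit budgets of $j$ and $1$ just after the modified step. The equilibrium condition gives
$$d_j'G'\le d_jG.\tag{12}$$

Consider the last step with a positive limit transfer, and any agency $k$ that pays in it. It pays only agency 1, since canceling any other payment would violate (12). Canceling a small amount $\delta$ gives $(d_k+\delta)(G-\delta)\le d_kG$, and hence $d_k\ge G$.

If $N=1$, every payer thus holds at least $G$. Every other agency $j\ge2$ holds $1/m\ge d_k\ge G$. Therefore $nG\le1$.

For general $N$, let $r=1-G-d_k\le1-2G$ be the final budget of the agencies other than $1$ and $k$. If $r\ge G$, then $G\le1/3$. Otherwise put $v=(G+r)/2<G$, and let $t$ be the first step with $G^t>v$. Agency $k$ gives at most $1/m$ in total, so
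$$\sum_{j\ne1,k}d_j^{t-1}\ge1-v-d_k-\frac1m=v-\frac1m .$$
If an agency $j\ne1,k$ cancels all its transfers in step $t$, then $d_j'\ge d_j^{t-1}$ and $G'\ge v-1/m$. When $v\ge1/m$, summing (12) over these agencies gives $(v-1/m)^2\le rG$. In all cases, therefore, $v-1/m\le\sqrt{rG}$, that is,
$$(\sqrt G-\sqrt r)^2\le 2/m.$$
Since $(\sqrt G+\sqrt r)^2\le2$, we obtain $3G-1\le G-r\le2/\sqrt m$, as required. ∎
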